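# The Burn-in of Fixed-Parameter Clipped-SGD for Convex $(L_0,L_1)$-Smooth Optimization with Heavy-Tailed Noise Has Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability rates for Clip-SGD on convex $(L_0,L_1)$-smooth problems apply only after a burn-in. Let $R_0$ bound the initial distance to a solution and put $M=L_1R_0$. The known burn-in bounds are at least quadratic in $M$ in the worst case, even without noise. We show that the correct dimension-free exponent is $4/3$. Under noise with a bounded $\alpha$-th moment, $\alpha\in(1,2]$, Clip-SGD with a fixed stepsize and clipping level attains its known rate after $O(M^{4/3})$ iterations, up to polylogarithmic dependence on the failure probability. Conversely, every method that steps along the stochastic gradient, with a length given by a fixed function of its norm, needs $\Omega(M^{4/3}/\ln M)$ iterations, even under arbitrarily small bounded noise. We also determine two related exponents. For the uniform average of the iterates with stable stepsizes, the exponent is $8/3$. For predetermined schedules with non-increasing maximal step length, it is $6/5$, under mild caps on the step lengths and clipping levels.

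## 1 Introduction

Gradient clipping serves two purposes in stochastic optimization. It limits the influence of rare, very large stochastic gradients, which gives high-probability guarantees under heavy-tailed noise (Gorbunov et al., 2020; Sadiev et al., 2023). It also keeps steps short where curvature is high, as required under $(L_0,L_1)$-smoothness (Zhang et al., 2020).

Chezhegov et al. (2025) showed that one clipping level can serve both purposes on convex problems. Their guarantee holds with probability $1-\delta$ once the number of iterations is $K=\tilde\Omega(M^{2+\alpha}/\delta)$, where $M=L_1R_0$. They asked whether this requirement is optimal, particularly in $\delta$. We call such a requirement on $K$ a *burn-in*. Their theorem also changes its output with $M$: it bounds the uniform average for $M\le1/4$, but the best iterate for larger $M$.

A later version of that work (El Bakkali El Kadi et al., 2026) removes the factor $1/\delta$ and proves the rate

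$$
O\left(\max\left\{\frac{L_0R_0^2}{K},\ \sigma R_0\left(\frac{M_\delta}{K}\right)^{\frac{\alpha-1}{\alpha}}\right\}\right),\qquad M_\delta:=\max\left\{M,\ln\frac4\delta\right\}. \tag{1}
$$

It also shows that the stochastic term is nearly optimal for fixed-parameter Clip-SGD. Its burn-in, however, is still of order $M^2$ in the worst case. The same order appears with light-tailed noise (Gaash et al., 2025) and without noise (Gorbunov et al., 2025; Vankov et al., 2025). This leaves the following question.

> *How many iterations does Clip-SGD need before its convergence rate applies, and can a different form of clipping reduce this number?*

**Our contribution.** We give upper and lower bounds with matching exponents. The upper bounds below are stated at fixed confidence, and the lower bounds allow the dimension to grow with $M$.

- **Upper bound.** Clip-SGD attains (1) after $O(M^{4/3})$ iterations, with a computable output. The known logarithmic dependence on the initial gap also improves to its square root (Theorem 1).
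- **Lower bound.** Both estimates are tight up to constants for stable stepsizes, meaning $\gamma(L_0+L_1\lambda)\le1$ (Theorem 2). Under any positive noise level, no fixed function of the gradient norm used in place of clipping improves the exponent $4/3$ (Theorem 3).
- **Averaging.** With stable stepsizes, the uniform average has burn-in $\Theta(M^{8/3})$ (Theorems 1 and 2).
- **Schedules.** One change of parameters reduces the burn-in to $\tilde O(M^{6/5})$. This exponent is optimal among predetermined schedules in which $\gamma_k\lambda_k\le R_0$ is non-increasing and $\lambda_k\le(L_0/L_1)\exp(M^{2/5})$ (Theorem 4).

## 2 Preliminaries

**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$, and $\mathtt{clip}(g,\lambda)=\lambda g/\max\{\lambda,\|g\|\}$. The letters $c$ and $C$ denote small and large positive absolute constants.

**Problem.** We minimize $f:\mathbb R^d\to\mathbb R$, which has a minimizer $x^*$ with $\|x_0-x^*\|\le R_0$. We write $f^*=f(x^*)$ and $\Delta_0=f(x_0)-f^*$.

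**Table 1.** Burn-in in terms of $M=L_1R_0$, for the worst initial gap. Logarithmic factors are omitted.

| Reference | Setting | Sufficient | Necessary |
|---|---|---|---|
| Gorbunov et al. (2025); Vankov et al. (2025) | no noise | $M^2$ | – |
| Gaash et al. (2025) | light tails, double sampling | $M^2$ | – |
| Chezhegov et al. (2025) | heavy tails | $M^{2+\alpha}/\delta$ | – |
| El Bakkali El Kadi et al. (2026) | heavy tails | $M^2$ | – |
| **This work** | heavy tails, fixed parameters | $M^{4/3}$ | $M^{4/3}$ |
| **This work** | same, uniform average, stable stepsizes | $M^{8/3}$ | $M^{8/3}$ |
| **This work** | heavy tails, schedules as in Theorem 4 | $M^{6/5}$ | $M^{6/5}$ |

**Algorithm 1 (Clip-SGD).** Given $x_0$, a stepsize $\gamma>0$ and a clipping level $\lambda>0$, draw independent samples $\xi_k$ and set

$$
x_{k+1}=x_k-\gamma\,\mathtt{clip}(\hat g_k,\lambda),\qquad \hat g_k:=\nabla f(x_k,\xi_k),\qquad k=0,\dots,K-1.
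$$

**Assumptions.** We use the setting of Chezhegov et al. (2025).

**Assumption 1.** *The function $f$ is convex and differentiable.*

**Assumption 2.** *For some $L_0,L_1>0$ and all $x,y$,*

$$
\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.
$$

**Assumption 3.** *For some $\alpha\in(1,2]$ and all $x$, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.*

**Outputs and parameters.** Let $\bar x_K$ be the average of $x_0,\dots,x_{K-1}$. Following El Bakkali El Kadi et al. (2026), let $\hat x_K$ be the average over the unclipped indices $\mathcal U=\{k<K:\|\hat g_k\|\le\lambda\}$, or $x_0$ if there are none. We also put

$$
\ell=\ln\frac4\delta,\qquad P=\frac{R_0}{\gamma\lambda},\qquad H=\ln\left(e+\frac{\Delta_0}{R_0\lambda}\right).
$$

Thus $P$ clipped steps have total length $R_0$. For stable stepsizes, $P\ge M$.

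## 3 Related Work

**Convergence under $(L_0,L_1)$-smoothness.** For deterministic clipped methods, Gorbunov et al. (2025) prove a burn-in of order $M^2$. Lobanov et al. (2024) and Vankov et al. (2025) obtain $M$ times a logarithm of $\Delta_0$. Since $\Delta_0$ can be exponential in $M$, this is also quadratic in the worst case. El Bakkali El Kadi et al. (2026) extend both bounds to heavy-tailed noise.

**Accelerated methods.** Rudomanov et al. (2026) show that the noiseless oracle complexity is $\tilde\Theta(M+\sqrt{L_0R_0^2/\varepsilon})$. Their upper bound uses acceleration with a line search. Its analysis treats exponentially large gradients separately and applies Hölder's inequality to the remaining iterations. Our counting argument uses a split of the same kind. Accelerated methods for heavy-tailed noise appear in El Bakkali El Kadi and Gorbunov (2026) and *Descending Everest IV* (2026). These results concern other algorithms and leave the exponent for Clip-SGD between $1$ and $2$.

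**Path lengths and lower bounds.** Gupta et al. (2021) show that gradient descent on a quadratic with condition number $\kappa$ can travel a distance of order $R_0\sqrt{\ln\kappa}$. Our first construction borrows their use of coordinates with geometrically separated scales. One-dimensional overshooting examples under $(L_0,L_1)$-smoothness go back to Zhang et al. (2020). Our construction for schedules belongs to the family of chain functions of Nemirovski and Yudin (1983) and Nesterov (2018). For lower bounds against predetermined stepsizes under classical smoothness, see Ma and Chen (2026).

## 4 Main Results

### 4.1 Upper bound

**Theorem 1.** *Let Assumptions 1–3 hold, $M\ge1$ and $\delta\in(0,1)$. Suppose that*

$$
\gamma(L_0+L_1\lambda)\le\frac1{10},\qquad \ell+K\Big(\frac\sigma\lambda\Big)^\alpha\le\frac P{100},\qquad \lambda\ge\frac{L_0}{L_1\ell}, \tag{2}
$$

*and put $N=80P\big(\min\{M^{1/3},\sqrt H\}+\ell\big)$. With probability at least $1-\delta$, all of the following hold.*

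1. *At most $N$ indices $k<K$ satisfy $\|\nabla f(x_k)\|>\lambda/2$.*
2. *If $K\ge2N$, then $\min_{k<K}f(x_k)-f^*\le\frac{6R_0^2}{\gamma K}$ and $f(\hat x_K)-f^*\le\frac{507R_0^2}{\gamma K}$.*
3. *If $K\ge4MN$, then $f(\bar x_K)-f^*\le\frac{66R_0^2}{\gamma K}+\frac{48L_0R_0^2N^2}{K^2}$.*

The following parameters satisfy (2) by substitution, with $P=200M_\delta$.

**Corollary 1.** *Let Assumptions 1–3 hold and $M\ge1$. Choose*

$$
\lambda=\max\left\{\frac{L_0R_0}{M_\delta},\ \sigma\Big(\frac K{M_\delta}\Big)^{1/\alpha}\right\},\qquad \gamma=\frac{R_0}{200\lambda M_\delta}.
$$

*Let $K_0=CM_\delta\big(\min\{M^{1/3},\sqrt H\}+\ell\big)$. With probability at least $1-\delta$, the error of $\hat x_K$ is bounded by (1) if $K\ge K_0$, and the error of $\bar x_K$ is bounded by (1) if $K\ge K_0^2$.*

*Proof sketch of Theorem 1.* Take $L_0=L_1=1$, ignore the noise, and consider a clipped step of constant length. Let $m$ be the component of $x_k-x^*$ along the gradient. The step reduces $\|x_k-x^*\|^2$ by order $m$, and it reduces $\ln(f(x_k)-f^*)$ by at least order $1/m$.

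These two decreases cannot both be small. By Cauchy–Schwarz, only $O(M\sqrt n)$ steps are needed to reduce the logarithm of the gap by $n$. Moreover, $m\ge n$ whenever the gap exceeds $e^n$, so only $O(M^2/n)$ steps occur above that level. Choosing $n=M^{2/3}$ gives $M^{4/3}$.

Heavy-tailed noise can produce order $M$ steps that increase $f$. Charging a constant to the logarithm of the gap for each of them would destroy the bound. We use a concave potential whose total increase is only $O(\ell)$. See Appendix B. $\square$

### 4.2 Lower bounds

Below, an *instance* is a function, starting point and oracle satisfying Assumptions 1–3 with the given $L_0,L_1,R_0,\sigma,\alpha$.

**Theorem 2.** *Let $M\ge C$. There is an instance with exact gradients, in dimension at most $M^{2/3}$, on which Algorithm 1 satisfies the following for all $\gamma,\lambda>0$.*

1. *Every $x$ in the convex hull of $\{x_k:k\le cPM^{1/3}\}$ has $f(x)-f^*\ge\frac{L_0}{L_1^2}\exp(cM^{2/3})$.*
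2. *If $\gamma(L_0+L_1\lambda)\le1$, then $f(\bar x_K)-f^*\ge cL_0R_0^2\min\{1,PM^{1/3}/K\}^2$ for every $K\ge1$.*

*In addition, suppose $1\le L_1\lambda/L_0\le\exp(cM^{2/3})$ and $3\le\bar H\le cM^{2/3}$. Then there is an instance with exact gradients and $H\le\bar H$ on which all steps $k\le cP\sqrt{\bar H}$ are clipped.*

Theorem 2 leaves room for long steps or another nonlinearity. To cover both, consider

$$
x_{k+1}=x_k-\phi(\|\hat g_k\|)\frac{\hat g_k}{\|\hat g_k\|},\qquad \phi:(0,\infty)\to[0,\infty), \tag{3}
$$

with no move if $\hat g_k=0$. The function $\phi$ is arbitrary and may depend on $K$ and all problem parameters. This includes SGD, normalized SGD, and hard, smoothed or logarithmic clipping with any fixed parameters.

**Theorem 3.** *Let $M\ge C$ and $\sigma,\varepsilon>0$, and put $\ell_\varepsilon=\ln(M+L_1^2\varepsilon/L_0)$. Suppose that*

$$
\ell_\varepsilon\le cM^{2/3},\qquad 1\le K\le\frac{cM^{4/3}}{\ell_\varepsilon}.
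$$

*Fix any $\phi$ and any possibly randomized rule that computes $x_{\rm out}$ from the iterates and stochastic gradients of (3). There is an instance, with noise bounded by $\sigma$ almost surely, on which*

$$
\mathbb P\big\{f(x)-f^*>\varepsilon\ \text{ for all }x\in\{x_0,\dots,x_K,x_{\rm out}\}\big\}\ge\frac25.
$$

*If $\phi$ is continuous, the instance can be taken to have exact gradients.*

In particular, the constant-order accuracy $\varepsilon=CL_0R_0^2$ already requires $\Omega(M^{4/3}/\ln M)$ iterations.

*Proof sketch of Theorems 2 and 3.* We use a separable function of $d\asymp M^{2/3}$ coordinates whose slopes decrease geometrically. The method effectively handles one coordinate at a time and travels order $d/L_1$ in each. The initial distance has order $d^{3/2}/L_1$, while the path has length of order $d^2/L_1$.

A rule can shorten this path in steps only by taking long steps at some gradient norm in the relevant range. We then give it either a two-cycle or a narrow valley whose walls have that gradient norm. In the valley it crosses from wall to wall and advances slowly. If $\phi$ jumps from short to long steps, a small noise triggers the long ones. See Appendix C. $\square$

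### 4.3 Schedules

We now allow predetermined parameters $\gamma_k,\lambda_k$ in Algorithm 1.

**Theorem 4.** *Let $M\ge C$.*

1. *Let Assumptions 1–3 hold and $K\ge CM_\delta\big(M^{1/5}\sqrt{\ln M}+\ell\big)$. There is a two-stage schedule, with $\gamma_k\lambda_k\le R_0$ non-increasing, such that the average of the unclipped iterates of the second stage has error (1) with probability at least $1-2\delta$.*
2. *Let $K\le cM^{6/5}/\ln M$. Fix any predetermined schedule with $\gamma_k\lambda_k\le R_0$ non-increasing and $\lambda_k\le\frac{L_0}{L_1}\exp(M^{2/5})$. There is an instance with exact gradients on which every point of the convex hull of $x_0,\dots,x_K$ has error at least $\frac{L_0}{L_1^2}\exp(cM^{2/5})$.*

The schedule in part 1 obeys the cap on $\lambda_k$ in part 2 whenever $\ln\big(K(1+\sigma L_1/L_0)/\delta\big)\le cM^{2/5}$.

*Proof sketch.* About $M^{6/5}$ steps of length $M^{2/5}/L_1$ reduce $H$ to $\tilde O(M^{2/5})$. The $\sqrt H$ bound of Theorem 1 then applies. For the lower bound, we add a steep chain function that absorbs all long steps and leaves the separable function to the short ones. See Appendix D. $\square$

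## 5 Discussion of the Results

### 5.1 Comparison with Chezhegov et al. (2025) and El Bakkali El Kadi et al. (2026)

**The iteration requirement.** For $M\ge1$, the parameters of Chezhegov et al. (2025) satisfy (2) with $P=160M\ln(4K/\delta)$. Their guarantee therefore holds, with unchanged tuning, for $K=\tilde\Omega(M^{4/3})$. Compared with the later version, Corollary 1 keeps the rate and the output. It reduces the worst-case burn-in from $M^2$ to $M^{4/3}$ and replaces the logarithm of the initial gap by its square root.

**When the improvement matters.** At fixed confidence, accuracy $\varepsilon$ now costs

$$
O\left(\frac{L_0R_0^2}{\varepsilon}+M\Big(\frac{\sigma R_0}{\varepsilon}\Big)^{\frac\alpha{\alpha-1}}+M^{4/3}\right)
$$

iterations. This improves the earlier bound when the first two terms are much smaller than $M^2$, which requires $\varepsilon\gg L_0/L_1^2$.

**An abrupt transition.** Take exact gradients and the parameters of Corollary 1 at fixed $\delta$. In units of $L_0/L_1^2$, the worst-case error of the best iterate is at least $\exp(cM^{2/3})$ after $cM^{4/3}$ steps. After $CM^{4/3}$ steps it is $O(M^{2/3})$.

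### 5.2 On the choice of the output

The uniform average cannot replace the best iterate at the optimal burn-in. For stable stepsizes and $K\ge M^{4/3}$, Theorem 2 gives

$$
f(\bar x_K)-f^*\ge\frac{cL_0R_0^2M^{8/3}}{K^2}.
$$

Hence the noiseless rate $O(L_0R_0^2/K)$ requires $K=\Omega(M^{8/3})$, matching Corollary 1. Discarding the clipped iterates reduces the burn-in to its square root and uses no extra oracle calls.

## 6 Conclusion

The burn-in exponent of fixed-parameter Clip-SGD is $4/3$ for every $\alpha\in(1,2]$. Under positive noise, no rule of the form (3) improves it. Uniform averaging with stable stepsizes raises it to $8/3$, and the schedules of Theorem 4 lower it to $6/5$.

Logarithmic gaps remain in Theorems 3 and 4. We do not determine the burn-in in fixed dimension, or for adaptive or non-monotone schedules.

# A Notation Table and Auxiliary Facts

Rescaling the argument and values of $f$ gives $L_0,L_1$ any prescribed positive values. It preserves $M$, $P$, $H$ and the form of all statements. **For upper bounds we take $L_0=L_1=1$**, so that $R:=R_0=M$. We write $F(x)=f(x)-f^*$, and $\mathbb E_k$ for expectation conditional on $\xi_0,\dots,\xi_{k-1}$.

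| Symbol | Formula |
|---|---|
| $F_k,\ G_k,\ r_k$ | $F(x_k),\ \Vert\nabla f(x_k)\Vert,\ \Vert x_k-x^*\Vert$ |
| $D_k$ | $\langle\nabla f(x_k),x_k-x^*\rangle$ |
| $\zeta_k,\ Z_k$ | $\hat g_k-\nabla f(x_k),\ \Vert\zeta_k\Vert$ |
| $\rho_k$ | $\lambda/\max\{\lambda,\Vert\hat g_k\Vert\}$ |
| $q_k$ | $\min\{1,4Z_k/\lambda\}$ |
| $s,\ p$ | $\gamma\lambda,\ K(\sigma/\lambda)^\alpha$ |

The first lemma collects variants of known inequalities (Gorbunov et al., 2025; Vankov et al., 2025).

**Lemma 1.** *Let Assumptions 1 and 2 hold with $L_0=L_1=1$. Put $G=\|\nabla f(x)\|$ and suppose $r=\|y-x\|\le1$. Then*

$$
F(y)\le F(x)+\langle\nabla f(x),y-x\rangle+(1+G)r^2, \tag{4}
$$

$$
G^2\le4(1+G)F(x),\qquad G\le4F(x)+\min\{1,2\sqrt{F(x)}\}, \tag{5}
$$

$$
F(y)-F(x)\le(2+8r)F(x)+3r^2, \tag{6}
$$

$$
\langle\nabla f(x),x-x^*\rangle\ge\max\{F(x),\ G\ln(1+F(x))\}. \tag{7}
$$

*Proof.* Along a unit-speed ray, the derivative of $\nabla f$ has norm at most $1+\|\nabla f\|$ almost everywhere. Grönwall's inequality and integration give, for every $r\ge0$,

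$$
F(y)\le F(x)+\langle\nabla f(x),y-x\rangle+(1+G)(e^r-1-r).
$$

This implies (4). Taking $y=x-\nabla f(x)/(2+2G)$ gives the first inequality in (5), and solving the quadratic gives the second. For (6), use $F(y)-F(x)\le2Gr+r^2$, then (5) and $4r\sqrt F\le2F+2r^2$.

For (7), assume $G>0$ and put $y=x^*+\ln(1+F(x))\nabla f(x)/G$. The displayed bound, based at $x^*$, gives $F(y)\le F(x)$. By convexity, $\langle\nabla f(x),y-x\rangle\le0$, which is the logarithmic bound. The other bound is convexity itself. $\square$

We also use a standard form of Freedman's (1975) inequality.

**Lemma 2.** *Let $X_k$ be a function of $\xi_0,\dots,\xi_k$ with $|X_k|\le b$. With probability at least $1-\delta/4$, for all $t\le K$,*

$$
\sum_{k<t}X_k\le\sum_{k<t}\mathbb E_k\big[X_k+X_k^2/b\big]+b\ell.
$$

*If $X_k\ge0$, each expectation is at most $2\mathbb E_kX_k$.*

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(b^{-1}\sum_{k<t}(X_k-\mathbb E_k[X_k+X_k^2/b])\big)$ is a supermartingale. Apply Ville's maximal inequality. $\square$

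# B Proof of Theorem 1

We work under the hypotheses of Theorem 1. By (2),

$$
s\le\min\{1/10,\ R/100,\ \lambda\},\qquad P\ge\max\{10R,\ 100\ell\}.
$$

Partition $\{0,\dots,K-1\}$ into

$$
\mathcal O=\{k:Z_k>\lambda/4\},\quad \mathcal L=\{k\notin\mathcal O:G_k>\lambda/2\},\quad \mathcal S=\{k\notin\mathcal O:G_k\le\lambda/2\}.
$$

Note that $\mathcal S\subseteq\mathcal U$. Since $q_k^2\le(4Z_k/\lambda)^\alpha$ and $q_k\le(4Z_k/\lambda)^{\alpha-1}$,

$$
\mathbb E_kq_k^2\le16p/K,\qquad \mathbb E_k[Z_kq_k]\le4\lambda p/K. \tag{8}
$$

We apply Lemma 2 four times and work on the intersection of the four events, which has probability at least $1-\delta$.

**Part 1: Distance to the solution.** The first application gives

$$
|\mathcal O|\le\sum_kq_k^2\le32p+\ell\le0.32P. \tag{9}
$$

We separate the part of the clipping error that is parallel to the gradient, as in the directional bias bound of El Bakkali El Kadi et al. (2026). Let $\nu_k=\rho_k\zeta_k\mathbf 1\{k\notin\mathcal O\}$, so that $\|\nu_k\|\le\lambda q_k/4$.

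Given $x_k$, write $\nu_k=w(\zeta_k)\zeta_k$. The clipping multiplier takes values in $[0,1]$ and is $1/\lambda$-Lipschitz, so $|w(\zeta_k)-w(0)|\le q_k$. Unbiasedness and (8) yield

$$
\|\mathbb E_k\nu_k\|=\big\|\mathbb E_k[(w(\zeta_k)-w(0))\zeta_k]\big\|\le4\lambda p/K.
$$

Put $X_k=-2\gamma\langle\nu_k,x_k-x^*\rangle\mathbf 1\{r_k\le2R\}$. Then $|X_k|\le Rsq_k$ and $\mathbb E_kX_k\le16Rsp/K$. The second application, with $b=Rs$, gives for all $t\le K$

$$
\sum_{k<t}X_k\le Rs(32p+\ell)\le0.32R^2. \tag{10}
$$

Suppose $r_k\le2R$. If $k\notin\mathcal O$, then $x_{k+1}=x_k-\gamma\rho_k\nabla f(x_k)-\gamma\nu_k$ and $\rho_kG_k\le5\lambda/4$. By (5) and (2),

$$
2\gamma^2\rho_k^2G_k^2\le8\gamma\rho_k(1+G_k)\cdot\gamma\rho_kF_k\le\gamma\rho_kD_k.
$$

Expanding the square therefore gives

$$
r_{k+1}^2\le r_k^2-\gamma\rho_kD_k+X_k+s^2q_k^2/8.
$$

If $k\in\mathcal O$, then $X_k=0$, $q_k=1$ and $r_{k+1}^2\le(r_k+s)^2\le r_k^2+5Rsq_k^2$.

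Summing and using (9) and (10), we obtain by induction on $t\le K$

$$
r_t^2+\gamma\sum_{k<t,\ k\notin\mathcal O}\rho_kD_k\le(1+0.32+1.6)R^2\le3R^2. \tag{11}
$$

In particular, all iterates lie within $2R$ of $x^*$.

**Part 2: Changes of the function value.** Suppose first that $Z_k\le\max\{G_k,\lambda\}/4$. Then $\rho_kG_k\le4\lambda/3$, so $\gamma\rho_k(1+G_k)\le1/2$. By (4),

$$
F_{k+1}-F_k\le\frac{\gamma\rho_k}2\big(\|\hat g_k\|^2-2\langle\nabla f(x_k),\hat g_k\rangle\big)=\frac{\gamma\rho_k}2(Z_k^2-G_k^2). \tag{12}
$$

The right side can be positive only if $G_k<Z_k\le\lambda/4$, and it is then at most $sZ_kq_k/8$.

If instead $Z_k>\max\{G_k,\lambda\}/4$, then $q_k=1$, and (4) gives $F_{k+1}-F_k\le s(2G_k+\lambda)\le12sZ_k$. In both cases,

$$
(F_{k+1}-F_k)_+\le12sZ_kq_k.
$$

Define $Y_k=(F_{k+1}-F_k)_+/\max\{F_k,R\lambda\}$. By (8), $\sum_k\mathbb E_kY_k\le48p/P\le0.48$. By (6), the numerator of $Y_k$ is at most $2.8F_k+0.03R\lambda$, so $Y_k\le3$. The third application gives

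$$
\sum_kY_k\le0.96+3\ell\le4\ell. \tag{13}
$$

**Part 3: Counting large gradients.** For $k\in\mathcal L$, we have $Z_k\le G_k/2$ and $\rho_kG_k\ge\min\{G_k,2\lambda/3\}\ge\lambda/2$. Put $m_k=D_k/G_k$. Then (11) and (12) give

$$
\sum_{k\in\mathcal L}m_k\le6RP,\qquad F_k-F_{k+1}\ge\tfrac3{16}sG_k\quad(k\in\mathcal L). \tag{14}
$$

Let $n=\min\{H,M^{2/3}+\ln\ell\}\ge1$. Put $\bar F=\infty$ if $n=H$, and $\bar F=R\lambda e^n$ otherwise. Define

$$
\omega(t)=\begin{cases}1/(R\lambda),&0\le t\le R\lambda,\\ 1/(\sqrt n\,t),&R\lambda<t\le\bar F,\\ 0,&t>\bar F,\end{cases}\qquad \Psi(t)=\int_0^t\omega.
$$

For either choice of $\bar F$, we have $\Psi(F_0)\le1+\sqrt n$. Since $\omega$ is non-increasing,

$$
\Psi(F_{k+1})-\Psi(F_k)\le\omega(F_k)(F_{k+1}-F_k)\le Y_k.
$$

Sum over $k$, using (14) on $\mathcal L$ and (13) elsewhere. As $\Psi\ge0$, we get

$$
R\sum_{k\in\mathcal L}\omega(F_k)G_k\le\tfrac{16}3P(1+\sqrt n+4\ell). \tag{15}
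$$

Every $k\in\mathcal L$ satisfies

$$
R\,\omega(F_k)G_k+\frac{\sqrt n\,m_k}{R}\ge\frac12. \tag{16}
$$

To see this, consider the three ranges of $F_k$.

- If $F_k\le R\lambda$, the first term equals $G_k/\lambda>1/2$.
- If $R\lambda<F_k\le\bar F$, the product of the two terms is $D_k/F_k\ge1$.
- If $F_k>\bar F$, then $F_k>\exp(M^{2/3})$, because $R\lambda\ge1/\ell$. By (7), $m_k\ge M^{2/3}$. In this case $n\ge M^{2/3}$, so the second term is at least $1$.

Sum (16) over $\mathcal L$ and apply (9), (14) and (15):

$$
|\mathcal L|+|\mathcal O|\le P(11+23\sqrt n+43\ell)\le N.
$$

The last step uses $\sqrt n\le\min\{M^{1/3},\sqrt H\}+\ell$ and $\ell>1$. This proves claim 1.

**Part 4: The outputs.** Let $K\ge2N$, so that $|\mathcal S|\ge K/2$. For an index set $\mathcal I$, write $x_{\mathcal I}$ for the average of its iterates. Since $\rho_k=1$ on $\mathcal U$, inequality (11) gives

$$
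F(x_{\mathcal S})\le\frac1{|\mathcal S|}\sum_{k\in\mathcal S}F_k\le\frac{6R^2}{\gamma K}.
$$

This proves the bound for the best iterate. Also $\|\bar x_K-x_{\mathcal S}\|\le4RN/K$. If $K\ge4MN$, this is at most $1$, and (6) proves claim 3.

For $\hat x_K$ we use the trimming idea of El Bakkali El Kadi et al. (2026). Put $\Lambda=\lambda P/\ell$ and $W_k=\min\{Z_k,\Lambda\}\mathbf 1\{k\in\mathcal O\}\le Z_kq_k$. The fourth application gives

$$
\sum_kW_k\le8\lambda p+\Lambda\ell\le2\lambda P.
$$

Hence $\mathcal V=\{k\in\mathcal U:Z_k\le\Lambda\}$ contains $\mathcal S$ and omits at most $2\ell$ elements of $\mathcal U$.

For $k\in\mathcal V\cap\mathcal O$, we have $F_k\le2RG_k\le2R(\lambda+Z_k)\le10RW_k$. Together with (11), this gives $\sum_{k\in\mathcal V}F_k\le23R^2/\gamma$. Therefore

$$
F(x_{\mathcal V})\le\frac{46R^2}{\gamma K},\qquad \|\hat x_K-x_{\mathcal V}\|\le\frac{16R\ell}K\le\min\Big\{1,\frac R{\sqrt K}\Big\},
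$$

where we used $K\ge160P\ell$. Inequality (6) and $\gamma\le1/10$ complete claim 2. $\square$

# C Proofs of Theorems 2 and 3

**For lower bounds we take $L_0=L_1=4$**, so that $R=M/4$. All our functions have minimum value $0$ and locally Lipschitz gradients. It suffices to check $\|\nabla^2f\|\le4+4\|\nabla f\|$ almost everywhere. Indeed, integration then gives Assumption 2 on almost every segment, and continuity gives it on all segments.

## C.1 Lemmas

For $A>0$, let $a(A)=\ln(1+A)$. Let $\psi_A$ be the even function with

$$
\psi_A(0)=0,\qquad \psi_A'(t)=\min\{A,e^t-1\}\quad(t\ge0).
$$

It is convex, and $\psi_A''\le1+|\psi_A'|$ almost everywhere. For $|t|\ge a(A)$, its derivative is $A\operatorname{sign}t$. If also $A\ge3$, then $\psi_A(t)\ge A-a(A)\ge A/2$.

**Lemma 3 (Staircase).** *Let $A\ge3$, $w>0$, $d\ge1$, and $A_i=2^{d-i}A$. Define*

$$
S(x)=\sum_{i=1}^d\psi_{A_i}(x^{(i)}),\qquad x_0^{(i)}=w+a(A_i).
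$$

*Then $S$ is convex and $(1,1)$-smooth, $\|\nabla S\|\le2^dA$, and $\|x_0\|\le\sqrt d\,(w+d+a(A))$.*

*Suppose $x_{k+1}=x_k-\eta_k\nabla S(x_k)$ with $\eta_k\ge0$, and that this step has length at most $s$ whenever $\|\nabla S(x_k)\|\ge A$. Then, for every $i$,*

$$
x_k^{(i)}\ge a(A_i)\ \text{ if }k\le\frac{iw}{3s},\qquad x_k^{(i)}\ge\frac w2\ \text{ if }k\le\frac{(i-1)w}{3s}.
$$

*In particular, $S\ge A/2$ and $\|\nabla S\|\ge A$ on the convex hull of $\{x_k:k\le dw/(3s)\}$.*

*Proof.* The first assertions follow from separability and $a(A_i)\le d+a(A)$.

Let $\tau_k=\sum_{j<k}\eta_j$. While $A_i\tau_k\le w$, coordinate $i$ stays in the linear region, and

$$
x_k^{(i)}=w+a(A_i)-A_i\tau_k.
$$

Suppose $A\tau_k\le w$, and let $j$ be the smallest index with $A_j\tau_k\le w$. Then $\|\nabla S(x_k)\|\ge A_j$, so $\eta_k\le s/A_j$. Either $j=1$ or $2A_j\tau_k>w$. In both cases,

$$
\eta_k\le\frac{2s}w\Big(\tau_k+\frac w{2A_1}\Big).
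$$

Thus $\tau_k+w/(2A_1)$ grows by a factor of at most $e^{2s/w}$ per step. Since $2A_1=2^iA_i$, we obtain

$$
A_i\tau_k\le w\,2^{-i}e^{2sk/w}.
$$

As $e^{2/3}<2$, the induction continues for all $k\le dw/(3s)$, and both coordinate bounds follow. The last assertion holds on the entire half-space $x^{(d)}\ge a(A)$. $\square$

**Lemma 4 (Valley).** *Let $A\ge3$ and $0<\theta\le1/2$. The function*

$$
V(y,z)=\psi_A\big(\theta\psi_1(y)+\theta\psi_{1/\theta}(z)\big)
$$

*is convex and $(4,4)$-smooth. Put $y_*=1+a(A)/\theta$ and $b=a(1/\theta)$. Then $V\ge A/2$ for $|y|\ge y_*$, and*

$$
\nabla V(y,z)=A(\theta,\operatorname{sign}z)\quad\text{on }\ \mathcal W=\{y\ge y_*,\ |z|\ge b\}.
$$

*Proof.* Let $Q(y,z)=\psi_1(y)+\psi_{1/\theta}(z)\ge0$ and $g=\psi_A'(\theta Q)$. Convexity holds because $\psi_A$ is convex and non-decreasing on $[0,\infty)$.

We have $\theta\|\nabla Q\|\le\sqrt2$, $\|\nabla^2Q\|\le1+\|\nabla Q\|$ and $\|\nabla V\|=g\theta\|\nabla Q\|$. Hence

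$$
\|\nabla^2V\|\le(1+g)\theta^2\|\nabla Q\|^2+g\theta(1+\|\nabla Q\|)\le2+(1+\sqrt2)\|\nabla V\|+g\theta.
$$

If $\|\nabla Q\|\ge1$, then $g\theta\le\|\nabla V\|$. Otherwise $|y|,|z|<\ln2$, so $Q<1$ and $g\theta<1$. This proves smoothness. The remaining claims follow from $\psi_1(y)\ge|y|-1$. $\square$

## C.2 Proof of Theorem 2

Use Lemma 3 with

$$
d=w=\lfloor(R/3)^{2/3}\rfloor,\qquad A=e^d-1,\qquad s=\gamma\lambda.
$$

Then $\|x_0\|\le3d^{3/2}\le R$ and $T:=d^2/(3s)\ge cPM^{1/3}$. This proves claim 1.

For claim 2, we first show that all coordinates stay nonnegative. If $t=x_k^{(i)}\ge0$ and $g=\psi_{A_i}'(t)$, then

$$
t\ge\ln(1+g)\ge\frac g{1+g}\ge\gamma\rho_kg,
$$

because $\gamma\rho_k(1+g)\le\gamma(1+\lambda)\le1$.

At least $d/4$ indices satisfy $i-1\ge d/2$. For these, Lemma 3 gives $x_k^{(i)}\ge d/2$ for all $k\le T/2$. Hence

$$
\bar x_K^{(i)}\ge\frac d4\min\{1,T/K\}.
$$

Each $\psi_{A_i}$ is increasing on $[0,\infty)$ and is at least $t^2/2$ on $[0,A]$. Therefore $S(\bar x_K)\ge d^3\min\{1,T/K\}^2/128$, which proves claim 2.

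For the last assertion, take $d=\lfloor\bar H\rfloor-2\ge\bar H/4$, $A=3\lambda$ and $w=R/(3\sqrt d)$. For small $c$ and large $C$, we have $d\le w$ and $a(A)\le w$, so $\|x_0\|\le R$. Since $\Delta_0\le2^dAR$,

$$
H\le\ln(e+3\cdot2^d)\le\bar H.
$$

Lemma 3 gives $\|\nabla S(x_k)\|\ge3\lambda$ for all $k\le P\sqrt d/9$. $\square$

## C.3 Proof of Theorem 3

Set

$$
d=\lfloor(R/11)^{2/3}\rfloor,\qquad G_-=R+3\varepsilon,\qquad I=[G_-,2^dG_-],\qquad u=4a(G_-).
$$

The hypotheses allow us to assume $d\ge16$, $u\le d$ and $K\le d^2/(6u)$. In particular, $a(G)\le2d$ on $I$.

In each case below we construct two functions $f$ and $f(\cdot+v)$, with a common starting point, such that:

- their minimizers $0$ and $-v$ are within $R$ of the starting point;
- their $\varepsilon$-sublevel sets are disjoint;
- with probability at least $9/10$, both runs produce one and the same deterministic sequence of iterates and oracle answers, and these iterates avoid both sublevel sets.

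This suffices. Given that sequence, the output has the same law in both problems. It misses one of the two sublevel sets with probability at least $1/2$, so on that instance the failure probability is at least $9/20$.

**Case 1: $\phi<u$ on $I$.** Use Lemma 3 with $A=G_-$, $w=d$ and $s=u$. Let $v=2a(A)e_d$. Both initial distances are at most $3d^{3/2}+d\le R$.

Through time $K$, the iterates satisfy $x^{(d)}\ge a(A)$. In that half-space the two gradients coincide and both functions exceed $\varepsilon$. The sublevel sets lie in the disjoint slabs $|x^{(d)}|<a(A)$ and $|x^{(d)}+2a(A)|<a(A)$.

**Case 2: $\phi(G)\ge4a(G)$ for some $G\in I$.** Take $f=\psi_G$, $x_0=a(G)$ and $v=2a(G)$. Both runs alternate between $x_0$ and $x_0-\phi(G)\le-3a(G)$, where the derivatives are $G$ and $-G$. Both functions exceed $\varepsilon$ at these points. The sublevel sets are disjoint as in Case 1, and both initial distances are at most $6d\le R$.

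**Case 3: Neither case holds.** Then $\phi(G_-)<u$, $\phi<8d$ on $I$, and $\phi\ge u$ somewhere on $I$.

For a value $G\in I$ chosen below, use Lemma 4 with

$$
\theta=d^{-1/2},\qquad \beta=(1+\theta^2)^{-1/2}\ge4/5,\qquad A=\beta G.
$$

Then $A/2>\varepsilon$, $b\le u/4$ and $y_*\le3d^{3/2}$. Take $x_0=(y_*+d^{3/2},b)$ and $v=(2y_*,0)$. Both initial distances are at most $11d^{3/2}\le R$. The sublevel sets lie in the disjoint slabs $|y|<y_*$ and $|y+2y_*|<y_*$.

On $\mathcal W$, both functions exceed $\varepsilon$ and have the same gradient, of norm $G$. A step of length $t$ from $\mathcal W$ decreases $y$ by at most $\theta t$ and changes $z$ by $-\beta t\operatorname{sign}z$. It therefore suffices to keep $|z|\ge b$ and the total path length at most $d^2$. The run then stays in $\mathcal W$ by induction.

*Case 3a: $\phi(G)\in[u,2u]$ for some $G\in I$.* This always holds in Case 3 if $\phi$ is continuous. Use this $G$ and exact gradients. The coordinate $z$ alternates between $b$ and $b-\beta\phi(G)\le-b$. The path length is at most $2uK\le d^2$.

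*Case 3b: There is no such $G$.* The nonempty sets $\{\phi<u\}$ and $\{\phi>2u\}$ partition the interval $I$, so their distance is zero. Put $\pi=1/(10K)$ and choose $G,G'\in I$ with

$$
|G'-G|\le\pi\sigma,\qquad t:=\phi(G)<u,\qquad t':=\phi(G')>2u.
$$

Call a point of $\mathcal W$ *critical* if $|z|<b+\beta t$. At critical points, both oracles add the noise $\xi\beta(\theta,\operatorname{sign}z)$, where

$$
\xi=\begin{cases}G'-G&\text{with probability }1-\pi,\\ -(G'-G)(1-\pi)/\pi&\text{with probability }\pi.\end{cases}
$$

Elsewhere they are exact. This noise has mean zero and norm at most $\sigma$. With probability at least $9/10$, all $K$ samples take the first value.

On this event, a step from a non-critical point has length $t$ and preserves $|z|\ge b$. A step from a critical point has length $t'$. It lands on the opposite wall, with

$$
|z|>\beta(t'-t)-b\ge b.
$$

If $j$ short steps separate two consecutive long steps, then $\beta(t'-t)-b-j\beta t<b+\beta t$. Hence

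$$
t'<(j+2)t+2b/\beta\le(j+3)u.
$$

The first of these long steps and the $j$ short steps thus have total length at most $3u(j+1)$. Only the last long step is not covered by this estimate, and it has length below $8d$. The total path length is at most $3uK+8d\le d^2$. $\square$

# D Proof of Theorem 4

## D.1 The two-stage schedule

Take $L_0=L_1=1$. Choose $K_1=2^J\in[M^{6/5},2M^{6/5}]$. Run $K_1$ steps with

$$
\lambda'=\max\{1,\sigma K_1^2/\delta\},\qquad s=R/\sqrt{K_1},\qquad \gamma'=s/\lambda'.
$$

For the remaining $K-K_1\ge K/2$ steps, use Corollary 1 with distance bound $3R$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z_k\le\lambda'/K_1$ throughout the first stage. Work on this event, and let $\bar g_k=\mathtt{clip}(\nabla f(x_k),\lambda')$. Clipping is nonexpansive, so each step differs from $-\gamma'\bar g_k$ by at most $s/K_1$. For the analysis only, append one noiseless step with the same parameters at $k=K_1$.

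If $y$ is $x^*$ or one of $x_0,\dots,x_{K_1}$, then $\|x_k-y\|\le2sK_1$ for $k\le K_1$. Hence

$$
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\gamma'\langle\bar g_k,x_k-y\rangle+5s^2. \tag{17}
$$

Taking $y=x^*$ gives $r_k\le3R$ for all $k\le K_1$.

Let $h=\ln(1+F)$, which is $4$-Lipschitz by (5), and put $h_*=\ln(1+3R\lambda')$. Suppose $h(y)\le h(x_k)$. Then the inner product in (17) is nonnegative. Also, the ball around $y$ of radius $(h(x_k)-h(y))/4$ lies in the sublevel set $\{F\le F_k\}$. If in addition $h(x_k)>h_*$, then $G_k\ge F_k/(3R)>\lambda'$, and convexity gives

$$
2\gamma'\langle\bar g_k,x_k-y\rangle\ge\tfrac s2\big(h(x_k)-h(y)\big). \tag{18}
$$

We now compare suffixes, in the manner of Shamir and Zhang (2013). For $0\le j\le J$, let

$$
\mu_j=\min\{h(x_k):K_1-2^j<k\le K_1\}.
$$

Summing (17) with $y=x^*$ and using (18) gives $\mu_J\le\max\{h_*,22s\}$.

For $j<J$, let $x_t$ attain $\mu_{j+1}$, and suppose $\mu_j>\max\{h_*,\mu_{j+1}\}$. Then $t\le K_1-2^j$. Summing (17) over $k=t,\dots,K_1$ with $y=x_t$ gives

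$$
2^j\cdot\tfrac s2(\mu_j-\mu_{j+1})\le5s^2\,2^{j+1}.
$$

Thus $\mu_j\le\max\{h_*,\mu_{j+1}+20s\}$ in all cases, and

$$
h(x_{K_1})=\mu_0\le h_*+22s(J+1).
$$

The second-stage clipping level satisfies $\lambda\ge\max\{1/\ell,\sigma\}$, so $\lambda'/\lambda\le\max\{\ell,K_1^2/\delta\}$. Since $s\le M^{2/5}$, the second stage starts with

$$
H=\ln\Big(e+\frac{F(x_{K_1})}{3R\lambda}\Big)=O\big(\ell+M^{2/5}\ln M\big).
$$

Applying Corollary 1 conditionally on the first stage proves part 1. $\square$

## D.2 The lower bound

Take $L_0=L_1=4$, and put

$$
s_k=\gamma_k\lambda_k,\qquad n=\lceil M^{2/5}\rceil,\qquad u=18\ln M.
$$

Let $m$ be the number of indices $k<K$ with $s_k>u$. By monotonicity, these are $0,\dots,m-1$.

**The function.** We use $f(x,z)=S(x)+\Phi(z)$, omitting $\Phi$ if $m=0$. Here $S$ is the staircase with $d=n$, $A=e^n-1$ and $w=R/(6\sqrt n)\ge n$. Its starting point has norm at most $R/2$, and $\|\nabla S\|\le e^{2n}$.

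Choose unit vectors $v_0,\dots,v_{m-1}\in\mathbb R^m$ with $\langle v_i,v_{i+1}\rangle=-1/3$ and all other pairs orthogonal. They exist because this Gram matrix has spectrum in $[1/3,5/3]$. Define

$$
\Phi(z)=\sum_{i<m}\chi(t_i(z)),\qquad \chi(t)=e^{t_+}-1-t_+,\qquad t_i(z)=4n-\frac{s_{i-1}}3+\langle v_i,z\rangle,
$$

with $s_{-1}=0$, and start at $z_0=0$.

Since $0\le\chi''\le1+\chi'$, the function $\Phi$ is convex and

$$
\|\nabla^2\Phi\|\le\tfrac53\Big(1+\max_i\chi'(t_i)\Big)\le\tfrac53\big(1+\sqrt3\,\|\nabla\Phi\|\big).
$$

Thus $f$ is $(4,4)$-smooth. The solution $z^*$ of $\langle v_i,z^*\rangle=-4n$, $i<m$, has $\Phi(z^*)=0$ and $\|z^*\|^2\le48n^2m\le R^2/4$. The initial distance is therefore at most $R$.

**The long steps.** Let $\bar z_k=-\sum_{j<k}s_jv_j$. For $k<m$, direct substitution gives:

- $t_k(\bar z_k)=4n$;
- $t_i(\bar z_k)=4n-s_{i-1}/3\le4n-u/3$ for $i>k$;
- $t_i(\bar z_k)\le4n-s_i+s_{i+1}/3\le4n-u/3$ for $i<k$.

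We prove by induction that $\|z_k-\bar z_k\|\le2kM^{-2}\le1$ for $k\le m$. Suppose this holds at some $k<m$. The $k$-th term of $\Phi$ contributes to $\nabla f$ a multiple of $(0,v_k)$ with coefficient at least $e^{4n-2}$. All other terms, including $S$, contribute a vector of norm at most

$$
me^{4n+1-u/3}+e^{2n}\le M^{-3}e^{4n-2}.
$$

Hence $\|\nabla f\|\ge e^{3n}\ge\lambda_k$, so the step is clipped. The normalized gradient is within $2M^{-3}$ of $(0,v_k)$. Since $s_k\le R\le M$, the error $\|z_k-\bar z_k\|$ grows by at most $2M^{-2}$, which completes the induction.

**Conclusion.** For $k<m$, the $x$-component of the step has length at most $Re^{2n}/e^{3n}\le u$. For $k\ge m$, its length is at most $s_k\le u$. In every step it is a nonnegative multiple of $-\nabla S$.

Lemma 3 therefore applies with $s=u$. Since

$$
K\le\frac{cM^{6/5}}{\ln M}\le\frac{R\sqrt n}{18u}=\frac{dw}{3u},
$$

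we have $f\ge S\ge(e^n-1)/2$ on the convex hull of the first $K+1$ iterates. This proves part 2. $\square$
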